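# Cheap Control Sets Cooperate: Minimax Regret of Bayesian Optimization with Cost-varying Variable Subsets

Claude

*Autonomous unpublished manuscript*

## Abstract

In *Bayesian optimization with cost-varying variable subsets* (BOCVS), a learner pays to fix a subset of the query variables and nature draws the others. We determine what the cheap subsets are worth under the squared exponential kernel. For every family of subsets, every cost vector and all distributions of the variables, we give closed formulas for the minimax simple and cumulative regret, tight up to a subpolynomial factor. The distributions enter through the norms of their monic orthogonal polynomials, and their variances do not determine the rate. The formulas show that cheap subsets cooperate: if they have fractional cover number $\chi$, random variables confined to an interval of width $w$ act as though the width were $w^{1-1/\chi}$. For the Cauchy kernel, this changes the polynomial rate even with fixed distributions. We also show that exploring by expected information gain per unit cost is minimax optimal up to logarithmic factors. In contrast, with budget $C$, the UCB-CVS algorithm can incur regret $\Omega(\sqrt C)$ under every $\epsilon$-schedule on problems whose minimax regret is $C^{o(1)}$.

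## 1 Introduction

*Bayesian optimization* (BO) searches for the maximizer of an unknown function using few noisy evaluations. Often each input variable has its own price of control. A grower can regulate a nutrient or accept whatever the soil contains, and a manufacturer can specify a dimension or let it vary around its nominal value. Tay et al. [25] formalized such problems as BOCVS. The learner repeatedly buys a *control set* of variables, fixes their values, and observes the function with the remaining variables drawn at random.

The central question of [25] is how much the cheap control sets reduce regret, and how this depends on the distributions of the random variables. That work gives two upper bounds for its algorithm, UCB-CVS. One favors distributions with small support, the other favors distributions with large variance, and the experiments show both effects. Without lower bounds, it has remained unknown which property of a distribution matters, which control sets are worth buying, and whether UCB-CVS uses them well.

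This paper answers these questions for the squared exponential (SE) kernel, which is the kernel used in all experiments of [25]. The answer depends on how the control sets fit together. Suppose that each of two variables ranges over $[-1,1]$ when controlled and over $[-w,w]$ otherwise. Controlling $x_1$ reveals the monomial $x_1^{n_1}x_2^{n_2}$ with amplitude $w^{n_2}$, while controlling $x_2$ reveals it with amplitude $w^{n_1}$. With either control set alone, some monomial of degree $n$ is damped by $w^n$. With both available, every monomial of degree $n$ is seen with amplitude at least $w^{n/2}$, although no query comes near the corner $(1,1)$. We show that this calculation, with monomials replaced by orthogonal polynomials, gives the minimax regret. Our contributions are the following:

- We give an algorithm based on information gain per unit cost that is minimax optimal up to logarithmic factors, for both simple and cumulative regret (Sec. 4.1).
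- Our main result gives both minimax regrets in closed form, uniformly over control sets, costs and distributions (Sec. 4.2).
- We show that fractional covers govern the joint value of cheap control sets, and obtain finer asymptotics for fixed distributions (Sec. 4.3).
- We prove that UCB-CVS can miss the benefit of cheap control sets under every $\epsilon$-schedule (Sec. 4.4).

## 2 Related Work

BOCVS [25] adds costs to the partially specified queries of Hayashi et al. [8]. Hoang et al. [9] extend it to unknown costs and prove sublinear upper bounds. For conventional BO, lower bounds go back to Scarlett et al. [20], and Ma and Scarlett [17] determine the SE minimax regret within a factor $\sqrt{\log T}$. Those results concern a single, full control set. Budgeted causal bandits [18] and bandits with mediator feedback [7] also learn from random variables that the learner does not set, but do not study extrapolation beyond their support.

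Several of our tools are borrowed. Describing minimax risk by a modulus of continuity is classical [6], and the competition between exponents $1/2$ and $2/3$ is familiar from partial monitoring [14]. Song et al. [21] explore by information per unit cost in multi-fidelity BO, whereas expected improvement per unit cost can be arbitrarily bad [2]. Confidence bounds for expected values through mean embeddings appear in [13, 19].

The closest work on extrapolation treats analytic functions sampled on one interval or window [3, 5]; see also the recent minimax study [26]. Polynomials times a Gaussian are established test functions for the SE kernel [12]. The convexity argument behind our Lemma 4.4 is in the tradition of cross theorems for separately analytic functions [10]. An algebraic counterpart is the theorem of Bocci et al. [4], which relates the least degree of a polynomial vanishing to high order on coordinate subspaces to a fractional chromatic number. We know of no earlier result connecting these objects to the regret of learning with several priced control sets.

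## 3 BO and Gaussian Processes

Let $\mathcal X=[0,1]^d$. The objective $f$ lies in the reproducing kernel Hilbert space (RKHS) of a continuous kernel $k\le1$, with $\|f\|_k\le B$. A query $x_t$ returns $y_t=f(x_t)+\xi_t$, where the $\xi_t$ are i.i.d. $\mathcal N(0,\sigma^2)$ and $\sigma>0$. Our upper bounds need only sub-Gaussian noise.

Put $\phi_x=k(\cdot,x)$ and $\Sigma_t=\mathrm{Id}+\sum_{s\le t}\phi_{x_s}\otimes\phi_{x_s}$. The Gaussian process posterior with regularizer $1$ has mean and variance
$$\mu_t=\Sigma_t^{-1}\sum_{s\le t}y_s\phi_{x_s},\qquad \sigma_t^2(x)=\langle\phi_x,\Sigma_t^{-1}\phi_x\rangle .$$
The maximum information gain $\gamma_N$ is the largest value of $\frac12\log\det(\mathbf I+\mathbf K)$ over Gram matrices $\mathbf K$ of at most $N$ points. Unless stated otherwise, $k$ is the SE kernel
$$k(x,x')=\exp\Big(-\sum_{\ell}(x_\ell-x'_\ell)^2/(2\rho_\ell^2)\Big),$$
for which $\gamma_N=O((\log N)^{d+1})$ [22].

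We write $\|h\|_A=\sup_A|h|$. The letter $K$ denotes a constant at least $1$ that may change between occurrences. It depends only on $d,k,B,\sigma$, and in particular not on the control sets, costs, distributions or budget.

## 4 Minimax Regret of BOCVS

The learner has a budget $C$ and distinct control sets $I_1,\dots,I_m\subseteq[d]$, not all empty, with costs $0<c_1\le\dots\le c_m$. An *action* $a=(i,x^i)$ costs $c(a)=c_i$ and fixes the variables in $I_i$ to $x^i$. Each remaining variable $X_\ell$ is drawn independently from a known distribution $P_\ell$ on $[0,1]$ and is observed.

Let $\mathbb E_a$ denote expectation over the resulting query. Write $\bar h(a)=\mathbb E_a h$ and $\Delta_f(a)=\max_{a'}\bar f(a')-\bar f(a)$. Let $\mathcal M$ index the control sets that are maximal under inclusion. We repeatedly use the following observation.

**(M)** Suppose that, under some law on $\mathcal X$, the variables outside $I_j$ have their natural product distribution and are independent of those in $I_j$. Then this law is a mixture of the laws of actions with control set $j$.

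In particular, some optimal action has its control set in $\mathcal M$. The minimax simple and cost-varying cumulative regrets are
$$r^*(C)=\inf\sup_{\|f\|_k\le B}\mathbb E\,\Delta_f(\hat a),\qquad R^*(C)=\inf\sup_{\|f\|_k\le B}\mathbb E\sum_{t=1}^T c(a_t)\Delta_f(a_t),$$
with infima over adaptive, randomized learners. For $r^*$, the learner spends at most $C$ and then recommends any action $\hat a$. For $R^*$, as in [25], the run ends when the learner selects an action it cannot afford. Statements about cumulative regret assume $c_m\le C/2$, so every run spends at least $C/2$.

Throughout,
$$N=C/c_1\ge16,\qquad L=\log N,\qquad D=\min\{n:n!\ge N\}\sim L/\log L .$$

### 4.1 IG-CVS

Tay et al. [25] close by suggesting an entropy search algorithm that selects actions by information gain per unit cost. Alg. 1 follows this suggestion, with information about $f$ in place of information about its maximizer. It uses
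$$g_t(a)=\mathbb E_a\log(1+\sigma_t^2(X)),\qquad s_t^2(a)=\langle\phi_a,\Sigma_t^{-1}\phi_a\rangle,\qquad \phi_a=\mathbb E_a\phi_X .$$
Thus $g_t(a)$ is twice the expected information gain of $a$, and $s_t(a)$ is the posterior standard deviation of $\bar f(a)$.

**Algorithm 1** IG-CVS

1. **Input:** exploration budget $S\in(0,C]$. Set $\beta=B+\sigma\sqrt{2\gamma_N+2L}$.
2. If $c_1\le S/2$, then, until at least $S/2$ has been spent, play the action maximizing $g_{t-1}(a)/c(a)$ among those with $c(a)\le S/2$.
3. *For simple regret:* recommend the maximizer of $\bar\mu_t(a)$ over actions with control set in $\mathcal M$.
4. *For cumulative regret:* until the run ends, play the maximizer of $\bar\mu_{t-1}(a)+\beta s_{t-1}(a)$ over actions with control set in $\mathcal M$.

The functions that are hard to detect with budget $S$ form the set
$$\mathcal H(S)=\{h:\ \|h\|_k\le1,\ \ S\,\mathbb E_ah^2\le c(a)\text{ for all }a\}.$$
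Their largest effect on the value of an action is measured by
$$\omega_i(S)=\sup_{h\in\mathcal H(S)}\max_{x^i}|\bar h(i,x^i)|,\qquad\omega(S)=\max_{i\in\mathcal M}\omega_i(S).$$
Finally, let
$$\Phi(C)=\inf_{0<S\le C}\Big[S+\max_{i\in\mathcal M}\min\big\{\sqrt{c_iC},\ C\omega_i(S)\big\}\Big].\tag{1}$$

**Theorem 4.1.** *(a) For any kernel such that $k(\cdot,0)$ is strictly decreasing in each variable on $\mathcal X$,*
$$K^{-1}\omega(C)\le r^*(C)\le K(\gamma_N+L)\,\omega(C).$$
*(b) For the SE kernel,*
$$K^{-1}L^{-8}\,\Phi(C)\le R^*(C)\le KL^{d+1}\,\Phi(C).$$
*IG-CVS attains the upper bounds, with $S=C$ in (a), and in (b) with any $S$ that attains (1) within a factor $2$.*

For the SE kernel, IG-CVS is therefore optimal up to logarithmic factors. The delicate part is the lower bound in (b). It must make all other control sets costly in regret and hide the perturbation from the remaining one, however concentrated the distributions are. All proofs are in Appendix A.

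### 4.2 A Closed Form

Define the *variance of order $n$* of variable $\ell$ by
$$v_{\ell,n}=\min\{\mathbb E\,p(X_\ell)^2:\ p\text{ a monic polynomial of degree }n\}.$$
Then $v_{\ell,0}=1$, and $v_{\ell,1}$ is the usual variance. For a multi-index $\alpha\in\mathbb N_0^d$ of degree $|\alpha|=\sum_\ell\alpha_\ell$, define its *price*
$$\kappa_\alpha=\min_{j\in[m]}\ \frac{c_j}{\prod_{\ell\notin I_j}v_{\ell,\alpha_\ell}},$$
where $c_j/0=\infty$. Let $\mathcal A_i$ be the set of multi-indices supported in $I_i$. Write $A\approx A'$ if $|\log(A/A')|\le KL/\log L$, so that the ratio is $N^{o(1)}$.

**Theorem 4.2.** *For the SE kernel and all control sets, costs, distributions and budgets,*
$$r^*(C)\approx\max_{i\in\mathcal M}\max_{\alpha\in\mathcal A_i}\ \min\Big\{\frac1{\sqrt{|\alpha|!}},\ \sqrt{\frac{\kappa_\alpha}{C}}\Big\},\tag{2}$$
$$R^*(C)\approx\max_{i\in\mathcal M}\max_{\alpha\in\mathcal A_i}\ \min\Big\{\frac C{\sqrt{|\alpha|!}},\ \sqrt{c_iC},\ \kappa_\alpha^{1/3}C^{2/3}\Big\}.\tag{3}$$

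The problem splits into one component for each product of orthogonal polynomials, and each component can be bought from a different control set. The three terms in (3) correspond to ignoring a component, learning it while exploiting control set $i$, and learning it beforehand at price $\kappa_\alpha$. The distributions may be discrete, singular or dependent on the budget, and the full control set need not be available.

### 4.3 Cooperation and Fractional Covers

For a probability vector $\pi$ on control sets, let $\theta_\ell(\pi)=\sum_{j:\ell\notin I_j}\pi_j$ be the probability that variable $\ell$ is left random.

**Corollary 4.3.** *Fix the control sets and let $N\to\infty$. Suppose that $C/c_j=N^{\nu_j+o(1)}$ with $\nu_j\in[0,1]$, and that $v_{\ell,n}=L^{-b_\ell n}N^{o(1)}$ uniformly in $n\le D$, with $b_\ell\ge0$. Put*
$$e_i(s)=\max_\pi\ \frac{\sum_j\pi_j\nu_j}{s+2\max_{\ell\in I_i}b_\ell\,\theta_\ell(\pi)}.\tag{4}$$
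*Then*
$$r^*(C)=N^{-\min_{i\in\mathcal M}e_i(2)+o(1)},\qquad R^*(C)=C\,N^{-\min_{i\in\mathcal M}\max\{\nu_i/2,\ e_i(3)\}+o(1)}.$$
*A uniform distribution on an interval, with variance of order $L^{-b}$, has $b_\ell=b$. For $b\ge 0$, the distribution $\mathcal N(1/2,L^{-b})$ truncated to $[0,1]$ has $b_\ell=\max\{b-1,0\}$.*

Variances that are only logarithmically small thus change the polynomial rate.

We next treat fixed distributions, whose effect can lie inside the tolerance of $\approx$. Suppose that $m\ge2$ and $I_m=[d]$, and call the other control sets *cheap*. Their *fractional cover number* $\chi\in(1,\infty]$ is the least total nonnegative weight that can be put on them so that every variable is covered with weight at least $1$. With $\pi$ ranging over probability vectors on the cheap sets, put
$$\theta=1-1/\chi=\min_\pi\max_\ell\theta_\ell(\pi)\in[1/d,1].$$
For $w\in(0,1)$, let
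$$F=\bigcup_{j<m}\{y\in[-1,1]^d:\ |y_\ell|\le w\text{ for all }\ell\notin I_j\}.$$
After rescaling, $F$ is the region that cheap queries can reach when each $P_\ell$ lives on the central interval of length $w$.

**Lemma 4.4.** *Let $p$ be a polynomial of degree at most $n$ with $\|p\|_F\le1$, and let $r>0$. Then $|p(z)|\le e^{n\operatorname{arsinh}r}$ for all $z\in\mathbb C^d$ with $\max_\ell|z_\ell|\le rw^\theta$.*

**Theorem 4.5.** *Suppose that all cheap sets cost $c_1$ and that $c_m\ge C/2$. Let each $P_\ell$ be fixed and supported on $[\frac{1-w}2,\frac{1+w}2]$, with a density bounded away from zero there. Let $N\to\infty$.*

*(a) For the SE kernel,*
$$r^*(C)=N^{-1/2}\exp\big((V+o(1))\,L/\log L\big),$$
*where $V$ depends only on $F$ and satisfies*
$$\theta\operatorname{arcosh}(1/w)\le V\le\min\{\operatorname{arcosh}(1/w),\ \operatorname{arsinh}(w^{-\theta})\}.$$
*In particular, $0\le V-\theta\log(1/w)\le\log(1+\sqrt2)$ in every dimension.*

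*(b) For the Cauchy kernel $\prod_\ell(1+(x_\ell-x_\ell')^2/\rho^2)^{-1}$, the lower and upper limits of $\log(1/r^*(C))/\log N$ are both asymptotic, as $w\to0$, to*
$$\frac{\log\coth(\pi/(4\rho))}{2\theta\log(1/w)}.$$

A single cheap set has $\theta=1$, however many variables it controls. To leading order as $w\to0$, a family of cheap sets acts like a single one with $w$ replaced by $w^\theta$. In (b), this multiplies the rate exponent by $1/\theta$, which can be as large as $d$.

### 4.4 A Lower Bound for UCB-CVS

UCB-CVS uses an $\epsilon$-schedule to pick a control set, and then picks the values that maximize the expected upper confidence bound within that set. Its cheap plays therefore gather near the best cheap actions, which can be uninformative about the best action overall.

**Proposition 4.6.** *Suppose that $I_m=[d]$, no control set is empty, and the $P_\ell$ have no atoms. Run UCB-CVS with a regularizer in $[1,3]$ and the confidence parameters $\beta_t$ of [25, Theorem 4.1], for some $\delta\in[1/N,1/8]$. For every $\epsilon$-schedule, some $f$ with $\|f\|_k\le B$ gives expected cumulative regret at least*
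$$K_P^{-1}\min\{\sqrt{c_mC},\ C/L^{d+1}\},$$
*where $K_P$ may also depend on the distributions.*

### 4.5 Practical Considerations

IG-CVS replaces the $\epsilon$-schedule by the single number $S$. The proof of Theorem 4.2 shows that setting $S$ equal to the right-hand side of (3) attains the rate (3). This choice does not depend on $f$.

Tay et al. suggest discarding control sets when $m$ is large, and (4) tells us which to keep. (The proofs through Corollary 4.3 use only $N\ge C/c_1$, so $N$ can stay the same when sets are discarded.) Suppose that the full set is available, and let $t$ be the value of $\max_\ell b_\ell\theta_\ell(\pi)$ at an optimum. Maximizing $\sum_j\pi_j\nu_j$ subject to $b_\ell\theta_\ell(\pi)\le t$ is a linear program over the simplex with $d$ further constraints. Hence *the full set and at most $d+1$ others* suffice for the optimal exponent.

If every subset is available at a base charge plus a charge per variable, these sets are explicit. In that case $\nu$ is a nonincreasing supermodular set function. Dropping variables until $\theta_\ell=\min\{1,t/b_\ell\}$, with $\theta_\ell=1$ if $b_\ell=0$, does not lower the objective. Neither does replacing $\pi$ by the distribution on nested sets with the same marginals [16]. It therefore suffices to sort the variables by decreasing $b_\ell$, most concentrated first, and keep the prefixes.

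## 5 Examples and Discussion

**(1) Cheap control sets are worth more together than separately.** Let the full set be affordable $O(1)$ times, let the others cost $c_1$, and let all $b_\ell=b>0$. Corollary 4.3 gives $r^*(C)=N^{-1/(2+2b\theta)+o(1)}$. Consider the three-variable control sets of [25]. One pair has $\theta=1$, the three singletons have $\theta=2/3$, and the three pairs have $\theta=1/3$. So the singletons together beat any one pair.

**(2) Variance does not determine the value of a distribution.** Take one cheap set in the previous example. A truncated normal distribution with variance of order $1/L$ gives $r^*(C)=N^{-1/2+o(1)}$. A uniform distribution with the same variance gives $N^{-1/4+o(1)}$. The uniform distribution on $\{0,1\}$ has the largest possible variance, but $v_{\ell,2}=0$. Then $\kappa_{(2,\dots,2)}=c_m$, and the cheap sets give no polynomial gain. What does hold is that (2) and (3) are nonincreasing in every $v_{\ell,n}$.

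**(3) With fixed diffuse distributions, the cheapest set determines the exponent of exploration.** Suppose that $I_m=[d]$ and each $P_\ell$ has a density bounded away from zero on some interval. Then all $b_\ell=0$, and
$$r^*(C)=N^{-1/2+o(1)},\qquad R^*(C)=N^{o(1)}\min\{\sqrt{c_mC},\ c_1^{1/3}C^{2/3}\}.$$

**(4) The choice of values within a cheap set is essential.** Take all nonempty control sets and fixed truncated normal distributions, as in [25], with $c_m=1$ and $c_1=C^{-2}$. Then IG-CVS has regret $C^{o(1)}$. By Proposition 4.6, UCB-CVS has worst-case regret $\Omega(\sqrt C)$ under every $\epsilon$-schedule. Up to logarithms, this is the regret of ignoring the cheap sets.

## 6 Conclusion

We have determined the minimax simple and cumulative regret of BOCVS for the SE kernel, and shown that information gain per unit cost attains them up to logarithmic factors. The value of cheap control sets is governed by higher-order variances and by how the sets fractionally cover the variables. Finding a comparable formula for dependent variables, and evaluating $V$ exactly when $\theta<1$, remain open.

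## A Proofs

Standard tools are collected in Sec. A.7. We write $G=k(\cdot,0)$. For the SE kernel, $K^{-1}\le G\le1$ on $\mathcal X$.

### A.1 Proof of Theorem 4.1

**Step 1: the posterior after exploration.** Let $n$ be the number of exploration iterations, and let $\Gamma=\sum_{t\le T}g_{t-1}(a_t)$. The action $a_t$, and whether it is played, are decided before $x_t$ is drawn. Since $T\le N$,
$$\mathbb E\Gamma=\mathbb E\sum_{t\le T}\log(1+\sigma_{t-1}^2(x_t))=\mathbb E\log\det(\mathbf I+\mathbf K_T)\le2\gamma_N .$$

We claim that
$$S\,\mathbb E_a\sigma_n^2\le(4\Gamma+2)\,c(a)\quad\text{for all }a.\tag{5}$$
If $c(a)>S/2$, this follows from $\sigma_n\le1$. Otherwise, monotonicity of the posterior variance and the greedy rule give $g_n(a)/c(a)\le g_{t-1}(a_t)/c(a_t)$ for $t\le n$. Multiplying by $c(a_t)$ and summing gives $(S/2)\,g_n(a)/c(a)\le\Gamma$. Now (5) follows from $z\le2\log(1+z)$ on $[0,1]$.

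Fix $a'=(i,x^i)$ with $s_n(a')>0$, and let $h=\Sigma_n^{-1}\phi_{a'}/s_n(a')$. Then $\langle h,\Sigma_nh\rangle=1$, so $\|h\|_k\le1$ and $|h|\le\sigma_n$ pointwise. Also $\bar h(a')=s_n(a')$. By (5), $h/\sqrt{4\Gamma+2}\in\mathcal H(S)$. Therefore
$$s_t(i,x^i)\le\sqrt{4\Gamma+2}\ \omega_i(S)\qquad(t\ge n).\tag{6}$$

**Step 2: two separated actions.** Fix $i\in\mathcal M$ and put $u=\min\{1,\sqrt{c_1/S}\}\ge N^{-1/2}$. We claim that $\omega_i(S)\ge u/K$, and that there are $h\in\mathcal H(S)$ and actions $a_\pm$ with control set $i$ such that
$$\bar h(a_+)-\bar h(a_-)\ge\omega_i(S)/K.\tag{7}$$

The function $uG$ lies in $\mathcal H(S)$. Since $I_i\ne\emptyset$, strict monotonicity and compactness give $\bar G(i,\mathbf 0)-\bar G(i,\mathbf 1)\ge1/K$. This proves the first claim, and proves (7) when $\omega_i(S)\le4u$.

Otherwise, choose $h\in\mathcal H(S)$ and $a_+$ with $\bar h(a_+)\ge\omega_i(S)/2$. Let $P=\bigotimes_\ell P_\ell$. By (M) with $j=1$, we have $|\mathbb E_Ph|\le u$. By (M) with $j=i$, some $a_-$ has $\bar h(a_-)\le u<\omega_i(S)/4$. This proves (7).

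It follows that $\omega(C)\ge N^{-1/2}/K$ and $\Phi(C)\ge\sqrt{c_1C}/K$.

**Step 3: upper bounds.** By Lemma A.1, outside an event of probability $1/N$, we have $|\bar\mu_t(a)-\bar f(a)|\le\beta s_t(a)$ for all $t$ and $a$. With $S=C$, (6) gives
$$\mathbb E\Delta_f(\hat a)\le2\beta\sqrt{8\gamma_N+2}\ \omega(C)+2B/N\le K(\gamma_N+L)\,\omega(C).$$

For cumulative regret, exploration spends at most $S$ and contributes at most $2BS$. Afterwards, optimism gives $\Delta_f(a_t)\le2\beta s_{t-1}(a_t)$ on the confidence event. For $i\in\mathcal M$, consider the sum of $c_is_{t-1}(a_t)$ over the later plays of control set $i$. By (6), it is at most $\sqrt{4\Gamma+2}\,C\omega_i(S)$. By Cauchy–Schwarz and $s_t^2(a)\le\mathbb E_a\sigma_t^2\le2g_t(a)$, it is also at most $\sqrt{2\Gamma c_iC}$. The expected regret is thus at most
$$2BS+2\beta\sqrt{8\gamma_N+2}\sum_{i\in\mathcal M}\min\{\sqrt{c_iC},\ C\omega_i(S)\}+2BC/N.$$
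Since $|\mathcal M|\le2^d$ and $C/N\le c_1\le K\Phi(C)$, this proves the upper bound in (b).

**Step 4: lower bound in (a).** Take $h$ from (7), with $S=C$ and $i$ maximizing $\omega_i(C)$. Let $f_\pm=\pm\tau h$, where $\tau=\min\{B,\sigma/4\}$. Every run has $\sum_t\mathbb E_{a_t}h^2\le1$. Every recommendation has $\Delta_{f_+}(\hat a)+\Delta_{f_-}(\hat a)\ge\tau\omega(C)/K$. Lemma A.2 gives the bound.

**Step 5: lower bound in (b).** Put $S=\Phi(C)/2\le C$ and $\varepsilon=S/C\ge N^{-1/2}/K$. The bracket in (1) is at least $2S$, so some $i\in\mathcal M$ satisfies
$$\varepsilon^2\le c_i/C,\qquad\varepsilon\le\omega_i(S).$$

*A uniformly small perturbation.* Let $h_0,a_\pm$ be given by (7), and define
$$h(x)=\frac{\varepsilon}{\omega_i(S)}\ \bar h_0(i,x^i)\prod_{\ell\notin I_i}e^{-x_\ell^2/(2\rho_\ell^2)}.$$
The RKHS is a tensor product over the variables. Averaging out the variables outside $I_i$ pairs $h_0$ with a vector of norm at most $1$, and the Gaussian factor has norm $1$. Hence $\|h\|_k\le1$.

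For an action $a$ with control set $j$, Jensen's inequality gives $\mathbb E_ah^2\le\mathbb Eh_0(X')^2$. Here $X'$ is the query produced by $a$, with its variables outside $I_i$ redrawn from their natural distributions. By (M), this expectation is at most $c_j/S$. Thus, for a constant $K_0\ge1$,
$$h\in\mathcal H(S),\qquad\|h\|_{\mathcal X}\le\varepsilon,\qquad\bar h(a_+)-\bar h(a_-)\ge\varepsilon/K_0 .$$

*Moving the two actions away from the natural values.* By Lemma A.4(ii), some polynomial of degree $n\le KL$ is within $\varepsilon/(8K_0)$ of $h$ on $\mathcal X$. By Lemma A.3(iii), its partial derivatives are at most $4n^2\varepsilon$ in absolute value. So moving each coordinate of $a_\pm$ by at most $\eta=1/(32dK_0n^2)$ leaves $\bar h(a_+)-\bar h(a_-)\ge\varepsilon/(4K_0)$.

For each $\ell\in I_i$, draw the new coordinates $u_\ell^+,u_\ell^-$ independently and uniformly from intervals of length $\eta$ in $[0,1]$ that contain the old ones. For any fixed $x_\ell$, the mean of $(x_\ell-u_\ell^\pm)^2$ is at least $\eta^2/12$. We can therefore fix a choice with
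$$\mathbb E\big[(X_\ell-u_\ell^+)^2(X_\ell-u_\ell^-)^2\big]\ge\eta^4/144\ge L^{-8}/K\qquad(\ell\in I_i).$$
From now on, $a_\pm=(i,u^\pm)$.

*The two objectives.* Let
$$f_0=-\tau G\sum_{\ell\in I_i}(x_\ell-u_\ell^+)^2(x_\ell-u_\ell^-)^2,\qquad f_\pm=f_0\pm\tau h .$$
By Lemma A.4(i), a small constant $\tau$ ensures $\|f_\pm\|_k\le B$ and $2\tau^2\le\sigma^2/16$. We have $f_0\le0$ and $\bar f_0(a_\pm)=0$. Since $I_i$ is maximal, every other control set leaves some variable of $I_i$ random. Hence each action $a$, with control set $j$, satisfies
$$\Delta_{f_+}(a)+\Delta_{f_-}(a)\ge\tau\big(\bar h(a_+)-\bar h(a_-)\big)-2\bar f_0(a)\ge\frac\varepsilon K+\frac{\mathbf 1[j\ne i]}{KL^8}.\tag{8}$$

Cut the run at the first play that brings the spending on sets other than $i$ above $S$. Keep that action in the transcript but omit its observation. In $\sum_t\mathbb E_{a_t}h^2$, the observed plays of set $i$ contribute at most $(C/c_i)\varepsilon^2\le1$. The other observed plays contribute at most $1$, because $h\in\mathcal H(S)$.

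By (8), the regrets of the transcript under $f_+$ and $f_-$ sum to at least $S/(KL^8)$ if the run is cut. Otherwise they sum to at least $(C/2)\varepsilon/K=S/(2K)$. Lemma A.2 completes the proof. ∎

### A.2 Proof of Theorem 4.2

For $0<S\le C$, put
$$\tilde\omega_i(S)=\max_{\alpha\in\mathcal A_i}\min\big\{1/\sqrt{|\alpha|!},\ \sqrt{\kappa_\alpha/S}\big\}.$$
The term $\alpha=0$ is at least $N^{-1/2}$, so the maximum is attained with $|\alpha|\le D$. We show that
$$K^{-D}\tilde\omega_i(S)\le\omega_i(S)\le K^D\tilde\omega_i(S).\tag{9}$$
Let $p_{\ell,n}$ be the polynomials of Lemma A.5 for $P_\ell$. Write
$$p_\alpha(x)=\prod_\ell p_{\ell,\alpha_\ell}(x_\ell),\qquad v_\alpha^{(j)}=\prod_{\ell\notin I_j}v_{\ell,\alpha_\ell}.$$

**Lower bound in (9).** Take a maximizing $\alpha$ with $|\alpha|\le D$, and let $h=K^{-D}\tilde\omega_i(S)\,p_\alpha G$. For large enough $K$, Lemma A.4(i) gives $\|h\|_k\le1$. Every factor of $p_\alpha$ is bounded by $1$. So an action $a$ with control set $j$ has
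$$\mathbb E_ah^2\le\tilde\omega_i(S)^2v_\alpha^{(j)}\le\kappa_\alpha v_\alpha^{(j)}/S\le c_j/S.$$
Thus $h\in\mathcal H(S)$. The polynomial $p_\alpha$ depends only on the variables in $I_i$, and $\|p_\alpha\|_{\mathcal X}\ge4^{-D}$. Hence $\max_{x^i}|\bar h(i,x^i)|\ge K^{-D}\tilde\omega_i(S)$.

**Upper bound in (9).** Let $h\in\mathcal H(S)$, and let $q$ be its Taylor polynomial at $0$ of degree less than $D$. Lemma A.4(ii) gives $\|h-q\|_{\mathcal X}\le K^DN^{-1/2}$. Since $c(a)/S\ge1/N$,
$$\mathbb E_aq^2\le K^Dc(a)/S\quad\text{for all }a.\tag{10}$$

Expand $q=\sum_{|\alpha|<D}\hat q_\alpha p_\alpha$. Only monomials of degree at least $|\alpha|$ contribute to $\hat q_\alpha$. Lemmas A.4(ii) and A.5 therefore give
$$|\hat q_\alpha|\le K^D/\sqrt{|\alpha|!}.\tag{11}$$

Fix $\alpha$, and fix $j$ with $v_\alpha^{(j)}>0$. Regard $q$ as a polynomial in the variables outside $I_j$, and let $Q(x^j)$ be its coefficient of $\prod_{\ell\notin I_j}p_{\ell,\alpha_\ell}$. By independence, orthogonality and (10),
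$$v_\alpha^{(j)}Q(x^j)^2\le\mathbb E_{(j,x^j)}q^2\le K^Dc_j/S\quad\text{for every }x^j .$$
Now $Q$ has degree less than $D$, and $\hat q_\alpha$ is its coefficient of $\prod_{\ell\in I_j}p_{\ell,\alpha_\ell}$. By Lemmas A.3(ii) and A.5, $|\hat q_\alpha|\le K^D\sup|Q|$. Minimizing over $j$ yields
$$|\hat q_\alpha|\le K^D\sqrt{\kappa_\alpha/S}.\tag{12}$$

Since $\mathbb Ep_{\ell,n}(X_\ell)=0$ for $n\ge1$, we have $\bar q(i,x^i)=\sum_{\alpha\in\mathcal A_i}\hat q_\alpha p_\alpha(x)$. This sum has at most $D^d$ terms. By (11) and (12),
$$|\bar h(i,x^i)|\le K^D\big(\tilde\omega_i(S)+N^{-1/2}\big)\le K^D\tilde\omega_i(S).$$
This proves (9).

**Conclusion.** Fixed powers of $L$ are at most $K^D$, and $D\le KL/\log L$. Hence (9) and Theorem 4.1(a) give (2).

Let $W\le C$ be the right-hand side of (3), and put $A_{i,\alpha}=\min\{C/\sqrt{|\alpha|!},\sqrt{c_iC}\}$. By (9),
$$\Phi(C)\approx\inf_{0<S\le C}\Big[S+\max_{i\in\mathcal M,\ \alpha\in\mathcal A_i}\min\{A_{i,\alpha},\ C\sqrt{\kappa_\alpha/S}\}\Big].$$
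Every pair $(i,\alpha)$ has $A_{i,\alpha}\le W$ or $\kappa_\alpha C^2\le W^3$. So the bracket is at most $2W$ at $S=W$. A pair maximizing (3) has $A_{i,\alpha}\ge W$ and $\kappa_\alpha C^2\ge W^3$. So the bracket is at least $W$ when $S<W$, and trivially when $S\ge W$. Theorem 4.1(b) now gives (3). ∎

### A.3 Proof of Corollary 4.3

In both (2) and (3), the terms with $|\alpha|>D$ are dominated by the term $\alpha=0$. Write $\alpha=Dz$, with $z\ge0$ and $|z|=\sum_\ell z_\ell\le1$. Stirling's formula and $D\log D\sim D\log L\sim L$ give, uniformly in $z$,
$$|\alpha|!=N^{|z|+o(1)},\qquad\kappa_\alpha/C=N^{-H(z)+o(1)},\qquad H(z)=\max_j\Big(\nu_j-\sum_{\ell\notin I_j}b_\ell z_\ell\Big).$$
The admissible $z$ form a grid of mesh $1/D$. It thus suffices to show, for $s\in\{2,3\}$, that the minimum of $\max\{|z|/2,H(z)/s\}$ over $z\ge0$ supported in $I_i$ is $e_i(s)$. The constraint $|z|\le1$ can be dropped because $z=0$ gives a value at most $1/2$.

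This minimum is at most $t\ge0$ exactly when $\min_{|z|\le2t}H(z)\le st$. By the minimax theorem,
$$\min_{|z|\le2t}H(z)=\max_\pi\Big[\sum_j\pi_j\nu_j-2t\max_{\ell\in I_i}b_\ell\theta_\ell(\pi)\Big].$$
The right-hand side is at most $st$ exactly when $t\ge e_i(s)$, as required.

For the uniform distribution on an interval of length $w$, the Legendre polynomials give $v_{\ell,n}=w^{2n}/\big((2n+1)\binom{2n}n^2\big)=w^{2n}e^{O(n)}$. This proves the first example, since $D=o(L)$.

Now consider $\mathcal N(1/2,\tau^2)$ truncated to $[0,1]$, with $\tau\le1$ and $n\ge1$. The polynomial $(x-1/2)^n$ gives $v_{\ell,n}\le\min\{1,n\tau^2\}^n$. The density is at least $e^{-n/2}/(\tau\sqrt{2\pi})$ within distance $\min\{1/2,\tau\sqrt n\}$ of $1/2$. Comparison with the uniform distribution on that interval gives the reverse bound up to $e^{O(n)}$. Finally, replacing $n\tau^2$ by $L\tau^2$ changes the logarithm by at most $n\log(L/n)=o(L)$, uniformly in $n\le D$. ∎

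### A.4 Proof of Lemma 4.4

For $\mathbf r\in(0,\infty)^d$, let $M(\mathbf r)$ be the maximum of $|p|$ on the polydisc with radii $\mathbf r$. For $j<m$, let $\mathbf r^{(j)}$ have entries $r$ on $I_j$ and $rw$ elsewhere. Apply Lemma A.3(i) to the $j$-th box of $F$, rescaled to $[-1,1]^d$. Since $|z+\sqrt{z^2-1}|\le e^{\operatorname{arsinh}|z|}$, we get $M(\mathbf r^{(j)})\le e^{n\operatorname{arsinh}r}$.

By Hadamard's three-circles theorem in several variables, $\log M$ is convex in $(\log r_1,\dots,\log r_d)$. So, for every $\pi$, the same bound holds at the weighted geometric mean of the $\mathbf r^{(j)}$, whose entries are $rw^{\theta_\ell(\pi)}$. For an optimal $\pi$, all these entries are at least $rw^\theta$. ∎

### A.5 Proof of Theorem 4.5

Here $\omega(C)=\sup_{h\in\mathcal H(C)}\|h\|_{\mathcal X}$. The constraint from the full set holds whenever $\|h\|_k\le1/2$. By the minimax theorem, there is a probability vector $z$ on the variables with
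$$\sum_{\ell\notin I_j}z_\ell\ge\theta\qquad(j<m).\tag{13}$$
Below, $\zeta\in(0,1)$ is fixed and arbitrary.

**Part (a).** Identify $\mathcal X$ with $[-1,1]^d$ by $y=2x-\mathbf1$. Let
$$\Lambda_n=\max\{\|p\|_{[-1,1]^d}:\ \deg p\le n,\ \|p\|_F\le1\}.$$
This sequence is nondecreasing and satisfies $\Lambda_{sn}\ge\Lambda_n^s$ for positive integers $s$. Hence $n^{-1}\log\Lambda_n$ converges to its supremum, which we call $V$.

Lemma A.3(i), applied to $[-w,w]^d\subseteq F$, gives $V\le\operatorname{arcosh}(1/w)$. Lemma 4.4 with $r=w^{-\theta}$ gives $V\le\operatorname{arsinh}(w^{-\theta})$.

For the lower bound on $V$, take the product of Chebyshev polynomials $\prod_\ell T_{\lceil nz_\ell\rceil}(y_\ell/w)$, which has degree at most $n+d$. By (13), its value at $\mathbf 1$ divided by its supremum on $F$ is
$$\min_{j<m}\prod_{\ell\notin I_j}T_{\lceil nz_\ell\rceil}(1/w)\ge2^{-d}e^{n\theta\operatorname{arcosh}(1/w)}.$$

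Next let $h\in\mathcal H(C)$ and $n=\lceil(1+\zeta)D\rceil$. Since $n!=N^{1+\zeta+o(1)}$, Lemma A.4(ii) gives, for large $N$, a polynomial $p$ of degree at most $n$ within $N^{-1/2}$ of $h$. Then $\mathbb E_ap^2\le4/N$ for every cheap action. Lemma A.3(iv), applied in the random variables, gives $\|p\|_F\le K_Pn^dN^{-1/2}$. Therefore
$$\omega(C)\le N^{-1/2}(1+K_Pn^de^{Vn}).$$

Conversely, let $n=\lfloor(1-\zeta)D\rfloor$, let $p$ attain $\Lambda_n$, and put $h=N^{-1/2}pG$. By Lemma A.4(i), $\|h\|_k\le N^{-\zeta/2+o(1)}$. Also $|h|\le N^{-1/2}$ on $F$. Hence $h\in\mathcal H(C)$ for large $N$, and $\omega(C)\ge N^{-1/2}\Lambda_n/K$. Apply Theorem 4.1(a) and let $\zeta\to0$.

**Part (b).** In one variable, the Cauchy kernel has spectral density proportional to $e^{-\rho|\xi|}$. The kernel $\operatorname{sech}(\pi(x-x')/(2\rho))$ has spectral density proportional to $\operatorname{sech}(\rho\xi)$. These densities agree within constant factors, so the product kernels have equivalent RKHS norms.

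Put $u_\ell=\pi(x_\ell-1/2)/(2\rho)$, $r_0=\tanh(\pi/(4\rho))$ and $y_\ell=\tanh(u_\ell)/r_0\in[-1,1]$. The identity
$$\operatorname{sech}(u-u')=\operatorname{sech}u\,\operatorname{sech}u'\sum_{n\ge0}(\tanh u\tanh u')^n$$
shows that the RKHS consists of the functions
$$h=\tilde G\sum_\alpha h_\alpha r_0^{|\alpha|}y^\alpha,\qquad\tilde G=\prod_\ell\operatorname{sech}u_\ell\in[1/K,1],$$
with $\|h\|_k^2$ within constant factors of $\sum_\alpha h_\alpha^2$.

Truncating at degree $KL$ bounds every Gram matrix of at most $N$ points by the sum of two positive semidefinite matrices. One has rank at most $KL^d$ and trace at most $KN$, and the other has trace at most $1$. Hence $\gamma_N\le KL^{d+1}$, and by Theorem 4.1(a) it suffices to estimate $\omega(C)$.

In the coordinates $y$, the cheap queries fill the set $F$ with $w$ replaced by $w'=\tanh(\pi w/(4\rho))/r_0\in[w,Kw]$. The densities remain bounded away from zero.

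For the lower bound, let $n=L/(2\theta\log(1/w'))$, $\alpha_\ell=\lceil nz_\ell\rceil$ and $h=K^{-1}\tilde Gr_0^{|\alpha|}y^\alpha$. By (13), $|h|\le(w')^{\theta n}=N^{-1/2}$ on $F$. So $h\in\mathcal H(C)$, and $\omega(C)\ge r_0^{n+d}/K$.

For the upper bound, let $h\in\mathcal H(C)$. Truncate $h/\tilde G$ at degree $n_0=\lceil KL\rceil$ to get a polynomial $p$ with error at most $N^{-1/2}$. As in (a), $\|p\|_F\le N^{-1/2+o(1)}$. Apply Lemma 4.4 with $r=1/\log(1/w)$, and then Cauchy's estimates. Since $\operatorname{arsinh}r\le r$ and $w'\ge w$,
$$|h_\alpha|r_0^{|\alpha|}\le N^{-1/2+o(1)}\,e^{rn_0}\,(rw^\theta)^{-|\alpha|}\qquad(|\alpha|\le n_0).$$

Take $n=\lfloor(1-\zeta)L/(2\theta\log(1/w))\rfloor$. As $w\to0$, both $r$ and $\log(1/r)/\log(1/w)$ tend to $0$. So for small $w$ and large $N$, we have $n\le n_0$, and the terms with $|\alpha|\le n$ sum to at most $N^{-\zeta/4}$. The remaining terms sum to at most $r_0^nN^{o(1)}$, because $|h_\alpha|\le K$. For small $w$ this second bound dominates, so $\omega(C)\le r_0^nN^{o(1)}$. Since $\zeta$ is arbitrary, the upper and lower bounds give the claim. ∎

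### A.6 Proof of Proposition 4.6

In this proof, constants may depend on the distributions. Let $\Pi(x)=\prod_\ell x_\ell$, $h=G\Pi$ and $A=k(\cdot,-\mathbf1)$. On $\mathcal X$ we have $0<A\le1$, and all partial derivatives of $A$ are at most $-\eta$ for some $\eta\in(0,1)$.

**An objective with two maximizers.** Choose $z_1,z_2\in(0,1)^d$ with $h(z_1)>h(z_2)$. Choose closed cubes $U_1,U_2$ around them with $\min_{U_1}h>\max_{U_2}h$. For $r=1,2$, take a continuous nonnegative bump supported in $U_r$, with maximum $5/\Pi(z_r)$ at $z_r$. Every cheap action leaves some atomless variable random. So, for small enough cubes, both bumps have mean at most $\eta/4$ under every cheap action.

By the Weierstrass theorem, there are functions $\psi_1,\psi_2$, each $G$ times a polynomial, within $\eta/4$ of the bumps on $\mathcal X$. For $s\in[0,1]$, put $\psi=s\psi_1+(1-s)\psi_2$. Then $\mathbb E_a|\psi|\le\eta/2$ for every cheap action.

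The function $A+\Pi\psi$ is at most $5/4$ outside $U_1\cup U_2$, and exceeds $2$ at $z_1$ or $z_2$. Its maximum over $U_1$ minus its maximum over $U_2$ is continuous in $s$, negative at $0$ and positive at $1$. Fix $s$ where this difference vanishes. Then $A+\Pi\psi$ has a global maximizer in each cube.

Let $f_\pm=\tau(A+\Pi\psi)\pm\varepsilon h$, with $\varepsilon\le\tau\eta/4$ and $\tau$ a constant small enough that $\|f_\pm\|_k\le B$. Comparing with the two maximizers gives
$$\Delta_{f_+}(a)+\Delta_{f_-}(a)\ge\varepsilon/K\quad\text{for all }a.\tag{14}$$

**Cheap plays reveal little.** Let $a=(j,x^j)$ be cheap, and put $\Pi_a=\prod_{\ell\in I_j}x_\ell$. Since $I_j\ne\emptyset$, the function $\Pi$ vanishes under the action $(j,\mathbf0)$. Hence
$$\bar f_+(j,\mathbf0)-\bar f_+(a)\ge\tau\eta\sum_{\ell\in I_j}x_\ell-(\tau\eta/2+\varepsilon)\Pi_a\ge\tau\eta\,\Pi_a/4.$$
Also $\mathbb E_ah^2\le\Pi_a^2$.

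UCB-CVS maximizes the expected upper confidence bound within the chosen control set. On its confidence event, which has probability at least $7/8$ by Lemma A.1, the displayed difference for $a=a_t$ is therefore at most $2\beta_t\mathbb E_{a_t}\sigma_{t-1}$. So every cheap play has $\mathbb E_{a_t}h^2\le K\beta_t^2\,\mathbb E_{a_t}\sigma_{t-1}^2$.

We have $\beta_t^2\le KL^{d+1}$. As in Step 1 of Sec. A.1, $\mathbb E\sum_t\mathbb E_{a_t}\sigma_{t-1}^2\le KL^{d+1}$. There are at most $C/c_m$ full plays, and $|h|\le1$. By Markov's inequality, with probability at least $3/4$ under $f_+$,
$$\sum_t\mathbb E_{a_t}h^2\le W:=C/c_m+KL^{2d+2}.$$

Cut the run before the first observation that would violate this bound, and take $\varepsilon=\min\{\tau\eta,\sigma\}/(4\sqrt W)$. If the run is not cut, (14) shows that its regrets under $f_+$ and $f_-$ sum to at least $C\varepsilon/(2K)$. Lemma A.2 gives expected regret at least $C/(K\sqrt W)$ for one of the two objectives. ∎

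### A.7 Other Lemmas

**Lemma A.1** ([1, Ch. 3]). *With probability at least $1-\delta$, for all $t$,*
$$\|\Sigma_t^{1/2}(\mu_t-f)\|_k\le B+\sigma\sqrt{2\gamma_t+2\log(1/\delta)}.$$
*If $\mu_t,\sigma_t,\gamma_t$ are computed with a regularizer $\lambda\ge1$, then, with the same probability, $|\mu_t-f|$ is at most this right-hand side times $\sigma_t$, everywhere and for all $t$.*

**Lemma A.2** (Le Cam's two-point bound). *Let $f_\pm=f_0\pm h$. Suppose that the observed plays in a transcript always satisfy $\sum_t\mathbb E_{a_t}h^2\le\sigma^2/16$. Let $Z_\pm\ge0$ be functions of the transcript with $Z_++Z_-\ge z$ on an event $E$ with $\mathbb P_+(E)\ge3/4$. Then $\max_\pm\mathbb E_\pm Z_\pm\ge z/4$.*

*Proof.* The law of a query given its action does not depend on $f$. By the chain rule,
$$\mathrm{KL}(\mathbb P_+\|\mathbb P_-)=\frac2{\sigma^2}\,\mathbb E_+\sum_t\mathbb E_{a_t}h^2\le\frac18 .$$
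Pinsker's inequality bounds the total variation distance by $1/4$. Hence $\mathbb E_+Z_++\mathbb E_-Z_-\ge z\int_E\min\{d\mathbb P_+,d\mathbb P_-\}\ge z/2$. ∎

**Lemma A.3.** *Let $p$ be a polynomial of total degree at most $n$ in at most $d$ variables.*

*(i) For $z\in\mathbb C^d$, $|p(z)|\le\|p\|_{[-1,1]^d}\max_\ell|z_\ell+\sqrt{z_\ell^2-1}|^n$, with roots chosen so that each modulus is at least $1$.*

*(ii) The absolute values of the monomial coefficients of $p$ sum to at most $K^{n+1}\|p\|_{\mathcal X}$.*

*(iii) $\|\partial_\ell p\|_{\mathcal X}\le2n^2\|p\|_{\mathcal X}$.*

*(iv) On any box, $\sup|p|$ is at most $(n+1)^d$ times the root mean square of $p$ under the uniform distribution.*

Part (i) is the Bernstein–Walsh inequality with Siciak's product formula [15, Ch. 5]. Part (ii) follows from (i) and Cauchy's estimates. Part (iii) is Markov's polynomial inequality. Part (iv) follows from the Legendre expansion and Cauchy–Schwarz.

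**Lemma A.4.** *For the SE kernel:*

*(i) If $\deg p\le n$, then $\|pG\|_k\le K^{n+1}\sqrt{n!}\,\|p\|_{\mathcal X}$.*

*(ii) If $\|h\|_k\le1$, then $h=\sum_\alpha h_\alpha x^\alpha$ with $\sum_{|\alpha|\ge n}3^{|\alpha|}|h_\alpha|\le K^{n+1}/\sqrt{n!}$ for all $n$. In particular, this bounds the error on $\mathcal X$ of the Taylor polynomial of degree less than $n$.*

*Proof.* The functions $G(x)\prod_\ell x_\ell^{\alpha_\ell}/(\rho_\ell^{\alpha_\ell}\sqrt{\alpha_\ell!})$ form an orthonormal basis of the RKHS [23]. With Lemma A.3(ii), this gives (i).

By Cauchy–Schwarz in this basis, $h$ is entire and $|h(z)|\le\exp(\sum_\ell|z_\ell|^2/\rho_\ell^2)$. Cauchy's estimate on the polydisc of radius $\sqrt s$ gives $|h_\alpha|\le K^ss^{-s/2}\le K^s/\sqrt{s!}$ for $|\alpha|=s\ge1$. Also $|h_0|\le1$. Summing over $s\ge n$ and using $s!\ge n!\,(s-n)!$ gives (ii). ∎

**Lemma A.5.** *Let $X$ take values in $[0,1]$, with variances $v_n$ of order $n$. There are monic polynomials $p_n$ of degree $n$ such that*
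$$\mathbb E\,p_n(X)p_{n'}(X)=v_n\mathbf1[n=n'],\qquad4^{-n}\le\|p_n\|_{[0,1]}\le1 .$$
*Moreover, $x^n$ is a linear combination of $p_0,\dots,p_n$ whose coefficients have absolute values summing to at most $3^n$.*

*Proof.* Take the monic orthogonal polynomials [24]. If $X$ has only $s$ support points, let $p_s$ vanish at these points, and put $p_n=x^{n-s}p_s$ for $n>s$. All roots lie in $[0,1]$, which gives the upper bound on the norm. The lower bound is Chebyshev's bound for monic polynomials.

These polynomials satisfy $xp_n=p_{n+1}+A_np_n+B_np_{n-1}$, with $B_0=0$. When $v_n>0$, we have $A_n=\mathbb E[Xp_n(X)^2]/v_n\in[0,1]$. For $n\ge1$ we then have $B_n=v_n/v_{n-1}\in[0,1]$, because $v_n\le\mathbb E[X^2p_{n-1}(X)^2]\le v_{n-1}$. When $v_n=0$, both coefficients are $0$. Multiplication by $x$ thus increases the sum of absolute coefficients by a factor of at most $3$. ∎

## B Limitations

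The closed formulas are tight up to $\exp(O(\log N/\log\log N))$. Only the variational description in Theorem 4.1 is tight up to logarithms. Our constants grow with the dimension and with short lengthscales, and we make no empirical claim about small budgets. As in [25], the distributions are known and independent. Our simple regret scores a recommended action, whereas the experiments of [25] score the best action played.

Cooperation relies on analytic extrapolation, which is a strong modeling assumption [11]. Some assumption of this kind is necessary. For a Matérn kernel in the setting of Theorem 4.5, a smooth bump supported outside $F$ gives $\omega(C)=\Omega(1)$, so by Theorem 4.1(a) the minimax simple regret does not tend to zero.
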